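\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Tt}{\tilde{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}

\title{On the Minimax Complexity of Learning to Cooperate\\
with Socially Intelligent Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial agent that joins an established population has to learn that population's conventions, often only by watching its members. We study this problem in the model of Loftin, Bandyopadhyay and \c{C}elikok. Agents with private types play a $T$-stage game with $N$ actions, each has low external regret, and any two earn nearly the payoffs of a Pareto-optimal equilibrium over the first $\Tt$ stages. The existing guarantee needs more than $|\Theta|N^{2\Tt}$ observed episodes, where $\Theta$ is the type space. We lower the exponent and prove that the new one is optimal. When the population's errors and the ratio $\alpha=\Tt/T$ tend to zero, altruistic regret $\eta\in(0,1-1/N)$ takes
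\[
|\Theta|\,N^{2\Tt\left(1-\frac{N}{N-1}\eta+o(1)\right)}
\]
episodes, for every $N\ge2$. The optimal strategy imitates the data until a random time and then repeats its last action. We also identify a loss that no amount of data removes. For $\alpha\le1/2$ and large games it equals $1-(1-e^{-\alpha})/\alpha$, up to the population's errors, and our strategy attains it. This loss is absent from the earlier bound, which we show does not hold in general without such a term.
\end{abstract}

\section{Introduction}

This paper concerns an agent that must cooperate with a stranger drawn from a population, after observing $K$ episodes of play within that population. Loftin, Bandyopadhyay and \c{C}elikok~\cite{lbc24} posed the problem for repeated matrix games with private payoffs. They assume that the population is \emph{socially intelligent}: except with probability $\delta$, each member has average external regret at most $\epsilon$ over $T$ stages, and each pair comes within $\epsilon$ of a Pareto-optimal Nash equilibrium over the first $\Tt$ stages. Performance is measured by \emph{altruistic regret}, the partner's per-stage shortfall from its worst such equilibrium. With $\alpha=\Tt/T$, their main theorem \cite[Theorem~4.3]{lbc24}, restated in \cite[Theorem~3.7]{cbl25}, bounds the expected altruistic regret by
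\begin{equation}\label{eq:old}
2\delta+(3-2\alpha)\epsilon+\min\left\{\Tt,\ \frac{N^{2(\Tt+1)}|\Theta|\Tt^2\log K}{K}\right\}.
\end{equation}
This bound is vacuous until $K$ exceeds $|\Theta|N^{2\Tt}$. We ask: \emph{what is the smallest altruistic regret that $K$ observed episodes can guarantee?}

Write $K=|\Theta|N^{2\kappa\Tt}$ with $0\le\kappa\le1$, and let $\psi(\alpha)=1-(1-e^{-\alpha})/\alpha\le\alpha/2$. Our main result is a strategy whose regret, under the same assumption, is at most
\begin{equation}\label{eq:new}
2\delta+2\epsilon+\psi(\alpha)+\Big(1-\frac1N\Big)\big(1-\psi(\alpha)-\kappa\big)_++\frac1{\Tt}.
\end{equation}
Bringing the data-dependent term down to $\eta$ therefore takes fewer episodes than in~\eqref{eq:old} by a factor of at least $N^{2\eta\Tt}$. We prove lower bounds that match~\eqref{eq:new}, including the factor $1-1/N$ and the function $\psi$. The term $\psi(\alpha)$ has no counterpart in~\eqref{eq:old}, and some such term is necessary: we give a game with four actions and three types in which no strategy achieves~\eqref{eq:old}.

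The idea is that the agent need not reach the end of the $\Tt$ stages. If the population does well on average over these stages, then the action it plays at a single random stage is already worth committing to. Stages that are too deep to be covered by the data cost only their share of the average. The right law for the random stage gives late stages more weight, which compensates exactly for the shorter time left after them.

Section~\ref{sec:prelim} sets out the model and two tools for building socially intelligent populations. Section~\ref{sec:learning} defines the learning problem and states the lower bounds. Section~\ref{sec:upper} gives the upper bound and the resulting description of the minimax regret. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Repeated bi-matrix games with private types.}
We use the model of~\cite{lbc24}. Two agents choose actions from $[N]=\{0,\dots,N-1\}$, where $N\ge2$, simultaneously in each of $T$ stages. Agent $i$ has a private type $\theta_i$ in a finite set $\Theta$, and $\bt=(\theta_1,\theta_2)$. An agent of type $\theta$ that plays $b$ against $a$ receives $G(b,a;\theta)\in[0,1]$. We write $a_t$ and $b_t$ for the actions of agents 1 and 2 at stage $t$, and $h_t=(a_1,b_1,\dots,a_t,b_t)$. A strategy maps an agent's index, its type and the history to a distribution over actions. By Kuhn's theorem we may also describe strategies using private randomness.

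\subsection{Consistency}

An agent's \emph{external regret} is the total payoff of its best fixed action against the other agent's realized actions, minus its own total payoff.

\begin{definition}[Consistency \cite{lbc24}]
A strategy is \emph{$(\delta,\epsilon,T)$-consistent} if, for every type and against every strategy of the other agent, its external regret after $T$ stages is at most $\epsilon T$ with probability at least $1-\delta$.
\end{definition}

By \emph{Hedge} we mean exponential weights over $N'\le N$ actions with rate $\sqrt{8\ln(N')/T}$. Over any number of stages up to $T$, the regret of its mixed actions is at most $\sqrt{(T/2)\ln N}$ \cite[Theorem~2.2]{cl06}. By the Hoeffding--Azuma inequality, its realized regret is at most
\begin{equation}\label{eq:hedge}
2\sqrt{T\ln(8N/\delta)}\qquad\text{with probability at least }1-\delta/2.
\end{equation}

Consistency constrains only the whole episode, so an agent that is ahead of its best fixed action may waste the surplus. The following rule does so. Let $g\in[0,1]^{N\times N}$ be a payoff matrix with a zero row. Let $U_t$ be the agent's total $g$-payoff in stages $1,\dots,t$, and let $B_t$ be that of the best fixed action. At stage $t$, the \emph{lazy rule for $g$} plays a fixed zero row if $U_{t-1}\ge B_{t-1}$. Otherwise the stage is \emph{active}, and the rule follows Hedge over the non-zero rows of $g$. Hedge is restarted at the beginning of each run of consecutive active stages.

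\begin{lemma}\label{lem:lazy}
Suppose that an agent follows the lazy rule for $g$ after a stopping time $s$. Then $U_T\le\max\{U_s,B_T+1\}$ surely. With probability at least $1-\delta/2$, for all $s\le t\le T$,
\[
B_t-U_t\le(B_s-U_s)_++3\sqrt{T\ln(8N/\delta)}.
\]
\end{lemma}

\subsection{Cooperative compatibility}

A Nash equilibrium of the stage game is \emph{Pareto-optimal} (a PONE) if no other Nash equilibrium is strictly better for both agents.

\begin{definition}[Compatibility \cite{lbc24}]
Two strategies are \emph{$(\delta,\epsilon,T')$-compatible} if the following holds for every $\bt\in\Theta\times\Theta$. With probability at least $1-\delta$, there is a PONE such that each agent's average payoff over the first $T'$ stages is at least its payoff in that PONE minus $\epsilon$.
\end{definition}

\subsection{Socially intelligent agents}

A \emph{population} is a distribution $\rho$ over a set $C$ of strategies. We identify it with the strategy that draws a member from $\rho$ and follows it. Our upper bound uses only the following hypothesis, which is Assumption~4.1 of~\cite{lbc24}.

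\begin{assumption}\label{asm}
The population $\rho$ is $(\delta,\epsilon,T)$-consistent, and it is $(\delta,\epsilon,\Tt)$-compatible with itself, where $\Tt<T$.
\end{assumption}

The lower bounds are stated for
\begin{equation}\label{eq:regime}
0<\delta\le1,\qquad 20\zeta\le\epsilon\le1,\qquad\text{where }\zeta=\sqrt{\ln(8N/\delta)/\Tt}.
\end{equation}
This condition asks that $\epsilon$ exceed the sampling noise of $\Tt$ stages of mixed play. Throughout we put $r=\lceil\sqrt{\Tt}\rceil$ and $\xi=1/\Tt$.

\paragraph{Coordination protocols.}
Compatibility is required of all joint types, including those that never occur in the data. The next lemma lets us specify a population only on the joint types that matter.

\begin{definition}[One-sided protocol]\label{def:protocol}
Let $\Theta$ be divided into \emph{helpers}, whose payoffs lie in $[0,\xi]$, and \emph{clients}. Suppose that there are at most $N^r$ distinct payoff matrices. A \emph{one-sided protocol} consists of a strategy for helpers as agent 1 and a strategy for clients as agent 2, such that
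\begin{enumerate}
\item both play $0$ in the first $r$ stages, whatever they observe;
\item the client strategy is $(\delta,\epsilon,T)$-consistent;
\item every helper--client pair meets the condition of $(\delta,\epsilon,\Tt)$-compatibility.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:complete}
Assume~\eqref{eq:regime}. For every one-sided protocol and every word $w\in[N]^r\setminus\{0^r\}$, there is a strategy $\pi_w$ satisfying Assumption~\ref{asm} with the following properties.
\begin{enumerate}
\item A helper as agent 1, or a client as agent 2, follows the protocol unless the other agent's first $r$ actions spell $w$.
\item If all helper--client pairs in the protocol are also $(\delta,\epsilon,T)$-compatible, then $\pi_w$ is $(\delta,\epsilon,T)$-compatible with itself.
\end{enumerate}
\end{lemma}

\section{Learning to Cooperate}\label{sec:learning}

The learner, called the AI, is agent 1, and its \emph{partner} is agent 2. Joint types are drawn from a distribution $\mu$ on $\Theta\times\Theta$. The AI receives a dataset $\D$ of $K\ge1$ independent episodes. Each records a joint type drawn from $\mu$ and the full history produced by two independent draws from $\rho$. A fresh joint type and a fresh partner are then drawn, and the AI plays one episode knowing $\D$ and $\theta_1$.

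\subsection{Altruistic regret}

\begin{definition}[Altruistic regret \cite{lbc24}]
Let $\tau(\bt)$ be the lowest payoff of agent 2 in a PONE for the joint type $\bt$. The expected altruistic regret per stage of an AI strategy $\pi$ is
\[
\R(\pi)=\E\Big[\tau(\bt)-\frac1T\sum_{t=1}^TG(b_t,a_t;\theta_2)\Big],
\]
where the expectation covers $\D$, the types and the play.
\end{definition}

Fix $N,T,\Tt,K,\epsilon,\delta$ and a bound $n$ on $|\Theta|$. The \emph{minimax regret} is
\[
\R^*=\sup_{G,\Theta,\mu}\ \inf_{\pi}\ \sup_{\rho}\ \R(\pi),
\]
where $\rho$ ranges over populations satisfying Assumption~\ref{asm}. Lower bounds on $\R^*$ thus apply even to an AI that knows $G$, $\Theta$ and $\mu$. Our bounds depend on
\[
\alpha=\frac{\Tt}{T},\qquad
\psi=\psi(\alpha)=1-\frac{1-e^{-\alpha}}{\alpha},\qquad
\kappa=\min\left\{1,\ \left(\frac{\ln(K/n)}{2\Tt\ln N}\right)_+\right\}.
\]
Roughly, $\kappa$ is the fraction of the $\Tt$ stages whose histories $K$ episodes can cover.

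\subsection{Lower bound with limited data}

\begin{theorem}\label{thm:data}
Assume~\eqref{eq:regime}, and let $N\ge2$ and $n\ge N+1$. Then
\[
\R^*\ge\Big(1-\frac1N\Big)(1-\kappa)-\epsilon.
\]
This remains true if the population must also be $(\delta,\epsilon,T)$-compatible.
\end{theorem}

\paragraph{Proof sketch:}
The partner wants the AI to play one secret action. Members of the population play uniformly at random for about $\kappa\Tt$ stages, and agent 1 then supplies a password determined by its type and the transcript. The partner discloses its secret if the password is right, and encrypts it otherwise. Although the AI controls half of the transcript, it can rarely steer play to a transcript in $\D$ (Appendix~\ref{apx:data}).

\subsection{Lower bounds with unlimited data}

\begin{theorem}\label{thm:horizon}
Assume~\eqref{eq:regime}. The following hold for every $K$.
\begin{enumerate}
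\item[(a)] $\R^*\ge\max\{\delta,\epsilon/2\}$.
\item[(b)] If $N\ge4$ and $n\ge3$, then $\R^*\ge\alpha(1-\alpha)/8-3/\Tt$.
\item[(c)] If $\alpha\le1/2$, $N\ge55/\epsilon^3$ and $n\ge(3/\epsilon)^{12/\epsilon}+1$, then $\R^*\ge\psi(\alpha)-\epsilon$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch:}
In (b) and (c) the partner reveals better actions as time passes. While the AI waits for them, the partner builds up a surplus over its best fixed action, which it later wastes through the lazy rule. The payoffs are chosen so that the gain from waiting is cancelled by the loss (Appendix~\ref{apx:horizon}).

\medskip
Part (b) already conflicts with~\eqref{eq:old}. The conflict persists if compatibility is also required over the whole episode, as in Section~3 of~\cite{lbc24}.

\begin{theorem}\label{thm:counter}
Assume~\eqref{eq:regime}, and let $N\ge4$ and $K\le2^{\lfloor T/2\rfloor-\Tt-4}$. There are a game with three types and a distribution $\mu$ with the following property. For every AI strategy $\pi$, some population satisfies Assumption~\ref{asm}, is also $(\delta,\epsilon,T)$-compatible, and gives $\R(\pi)\ge\alpha(1-\alpha)/32-3/\Tt$.
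\end{theorem}

Take $N=4$, $T=20\Tt$, $K=2^{8\Tt}$, $\delta=1/\Tt$ and $\epsilon=20\zeta$. As $\Tt\to\infty$, the expression~\eqref{eq:old} tends to zero, while this lower bound eventually exceeds $1/700$. So~\eqref{eq:old} cannot hold for all $\Tt<T$. The step that fails in \cite[Appendix~B.2]{lbc24} uses consistency over all $T$ stages to bound the partner's payoff in the last $T-\Tt$ stages.

\section{Upper bound for socially intelligent populations}\label{sec:upper}

We now give a strategy that matches these lower bounds. It does not use the payoff matrices, the partner types recorded in $\D$, or the values of $\epsilon$ and $\delta$. Its guarantee does not require~\eqref{eq:regime}.

\paragraph{Imitation learning.}
An episode of $\D$ \emph{matches} at stage $t$ if its agent 1 has the AI's type and its first $t-1$ stages equal the current history. The \emph{imitator} $\hat\pi$ copies agent 1's stage-$t$ action from the first matching episode. If no episode matches, it plays uniformly at random.

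Let $p_t$ be the law of $(\bt,h_t)$ when the population plays with itself, and let $q_t$ be the corresponding law of $(\theta_1,h_{t-1})$. The \emph{expected missing mass} at stage $t$ is
\begin{equation}\label{eq:mass}
m_t=\sum_zq_t(z)\big(1-q_t(z)\big)^K\le\min\left\{1,\ \frac{nN^{2(t-1)}}{eK}\right\},
\end{equation}
where we used $q(1-q)^K\le qe^{-Kq}\le1/(eK)$.

\begin{lemma}\label{lem:imitate}
Let $\hat p_t(\bt,h_t)$ be the probability, over $\D$ and the play of $\hat\pi$ against $\rho$, that the types are $\bt$, the history is $h_t$, and some episode matches at stage $t$. Then $\hat p_t\le p_t$ pointwise, and
\[
\sum_{\bt,h_t}\big(p_t(\bt,h_t)-\hat p_t(\bt,h_t)\big)\le m_t.
\]
\end{lemma}

\paragraph{Imitate-then-repeat strategy.}
Let $Q=T(1-e^{-\alpha})=(1-\psi)\Tt$. The strategy $\pi^{\mathrm{IR}}$ is as follows.
\begin{enumerate}
\item Draw $X\in(0,Q]$ with density $1/(\alpha(T-x))$. This density integrates to one by the choice of $Q$.
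\item Follow $\hat\pi$ in stages $1,\dots,\lceil X\rceil$.
\item Repeat the action of stage $\lceil X\rceil$ in every later stage.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm},
\begin{equation}\label{eq:instance}
\R(\pi^{\mathrm{IR}})\le2\delta+2\epsilon+\psi+\Big(1-\frac1N\Big)\frac1{\Tt}\int_0^Qm_{\lceil x\rceil}\,dx.
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
\R(\pi^{\mathrm{IR}})\le2\delta+2\epsilon+\psi+\min\left\{\Big(1-\frac1N\Big)(1-\psi-\kappa)_++\frac1{\Tt},\ \ \frac{nN^{2(\Tt-1)}}{e\Tt K}\right\}.
\end{equation}
The imitator alone satisfies $\R(\hat\pi)\le\delta+\epsilon+(1-\alpha)+(1-\kappa)+1/\Tt$.
\end{theorem}

\paragraph{Proof sketch:}
Let $v_t$ be the partner's expected best-response payoff against the population's stage-$t$ action. By compatibility, the average of $v_1,\dots,v_{\Tt}$ is at least $\E\tau-\epsilon-\delta$. By consistency, repeating the action of stage $\lceil x\rceil$ earns the partner at least about $(1-x/T)v_{\lceil x\rceil}$. The density of $X$ cancels the factor $1-x/T$, and Lemma~\ref{lem:imitate} charges each stage only its own missing mass (Appendix~\ref{apx:upper}).

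\medskip
The first entry of the minimum in~\eqref{eq:upper} covers the range of $K$ in which~\eqref{eq:old} is vacuous. The second is smaller than the $1/K$ term of~\eqref{eq:old} by a factor $eN^4\Tt^3\log K$. If $\alpha\le\epsilon\le1/4$, then also $2\epsilon+\psi\le(3-2\alpha)\epsilon$, so the remaining terms are no larger than in~\eqref{eq:old}. Bound~\eqref{eq:instance} adapts to simple populations as well. If $C$ is a finite set of deterministic strategies, then $q_t$ has at most $n^2|C|^2$ atoms, and the last term of~\eqref{eq:instance} is at most $n^2|C|^2/(eK)$.

\paragraph{The minimax regret.}
Combining the upper and lower bounds gives the following.

\begin{corollary}\label{cor}
Assume~\eqref{eq:regime} and $n\ge N+1$.
\begin{enumerate}
\item[(a)] For every $N\ge2$,
\[
-\epsilon\le\R^*-\Big(1-\frac1N\Big)(1-\kappa)\le3\epsilon+2\delta+\frac\alpha2.
\]
\item[(b)] Under the conditions of Theorem~\ref{thm:horizon}(c),
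\[
\big|\R^*-\max\{1-\kappa,\ \psi(\alpha)\}\big|\le3\epsilon+2\delta.
\]
\item[(c)] For every $N\ge4$ and all $\Tt<T$,
\[
\Delta/31\le\R^*\le3\Delta,\qquad\text{where }\Delta=\epsilon+\delta+\alpha(1-\alpha)+(1-\kappa).
\]
\end{enumerate}
\end{corollary}

Solving (a) for $\kappa$ gives the sample complexity. If $3\epsilon+2\delta+\alpha/2<\eta<1-1/N-\epsilon$, then the least $K$ with $\R^*\le\eta$ is
\[
K=n\,N^{2\Tt\left(1-\frac{N}{N-1}\eta\,\pm\,O(\epsilon+\delta+\alpha)\right)},
\]
with an absolute implied constant.

\section{Related Work}

The model, altruistic regret and the plan of imitating before committing are due to Loftin, Bandyopadhyay and \c{C}elikok~\cite{lbc24,lbc25}, who build on the criteria of Powers and Shoham~\cite{ps04}. Our comparisons and theorem numbers refer to the preprint~\cite{lbc24} and to its restatement in~\cite{cbl25}. Their strategy imitates for all $\Tt$ stages and then commits to a conditional distribution of the empirical play, following von Stengel and Zamir~\cite{sz04}. They also introduced authentication handshakes as a source of lower bounds, which \cite[Theorems~3.4 and~3.5]{lbc24} state in terms of the handshake length and the number of distinct histories observed. Theorem~\ref{thm:data} develops that idea. It accounts for the payoff lost during the handshake, for the number of types, and for the AI's ability to steer the transcript. Without consistency, cooperation with adaptive partners can be impossible to learn~\cite{lo22}.

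Rajaraman et al.~\cite{ryjr20} bound the error of imitating a stochastic expert by a coupling that charges only for unvisited states. Their bound is the source of the last term of~\eqref{eq:old}, and the device of copying the first visit comes from their analysis. Lemma~\ref{lem:imitate} uses the tree structure of histories to remove the logarithm and the horizon factors. Foster, Block and Misra~\cite{fbm24} give horizon-free guarantees for behavior cloning with general policy classes. The smaller exponent in Theorem~\ref{thm:upper} has a different source, namely that the AI does not need to reproduce whole $\Tt$-stage histories.

Commitment against no-regret learners is studied by Deng, Schneider and Sivan~\cite{dss19} and by Brown, Schneider and Vodrahalli~\cite{bsv23}. Zhang, Ma and Mazumdar~\cite{zmm25} show that a general no-regret learner with unknown payoffs cannot always be steered. Zhang, Lin, Chen and Sandholm~\cite{zlcs25} also meet the obstacle that such a learner need not forget its past, which Theorem~\ref{thm:horizon} quantifies for our problem. Following a script with a no-regret fallback is a standard construction~\cite{mp17,lbc24}, and we use it in Lemma~\ref{lem:complete}. Choosing a stopping law that equalizes the adversary's options is familiar from randomized online algorithms~\cite{kmmo94}.

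\section{Conclusion}

We have determined the minimax altruistic regret up to absolute constants for $N\ge4$, and up to additive error terms when the episode is long or the game is large. The optimal exponent of the sample complexity decreases linearly with the permitted regret, and it is attained by copying the data until a random time. Our lower bounds assume~\eqref{eq:regime}. We have not determined the best coefficients of $\epsilon$ and $\delta$, or the exact dependence on $\alpha$ for small games or for $\alpha>1/2$.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

We use the maximal Hoeffding--Azuma inequality. If $Y_t$ is a supermartingale with $Y_0=0$ whose increments lie in predictable intervals of length $c$, then $\Pr\{\max_{t\le T}Y_t\ge x\}\le\exp(-2x^2/(Tc^2))$ for $x>0$.

Condition~\eqref{eq:regime} gives $\Tt>1100/\epsilon^2$ and $\zeta\Tt\ge1.66\sqrt{\Tt}$. It therefore implies the following estimates, which we use freely:
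\begin{equation}\label{eq:facts}
r\ge33/\epsilon,\qquad r+10\le\zeta\Tt,\qquad\xi\le\zeta,\qquad2^r\ge\Tt^3,\qquad\sqrt{T\ln(8N/\delta)}\le\zeta T.
\end{equation}
Since $\xi\le\epsilon$, a helper is always consistent and always meets its own part of the compatibility condition.

\subsection{Proof of Lemma~\ref{lem:lazy}}

After stage $s$, the total $U_t$ increases only at active stages. At such a stage $U_t\le U_{t-1}+1<B_{t-1}+1\le B_T+1$. This proves the first claim.

Let $Y_t$ be the sum, over active stages up to $t$, of the payoff of Hedge's mixed action minus the realized payoff. Given the past and the other agent's current action, each increment has mean zero and lies in an interval of length one. So with probability at least $1-\delta/2$ we have $\max_t|Y_t|\le\sqrt{(T/2)\ln(4/\delta)}$. On this event, the regret over any initial segment of any active run is at most
\[
\sqrt{(T/2)\ln N}+2\sqrt{(T/2)\ln(4/\delta)}\le3\sqrt{T\ln(8N/\delta)}-1.
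\]
This includes the regret against zero rows, which is non-positive. After an inactive stage $B_t-U_t\le1$. Hence the regret just before any run is at most $\max\{1,B_s-U_s\}$. External regret is subadditive over consecutive intervals, and the second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

In the first $r$ stages, a client as agent 1 plays $w$, and so does a helper as agent 2. An agent that has neither played nor seen $w$ in these stages follows the protocol. Any other agent enters \emph{open mode}, which is defined as follows.

In stages $r+1,\dots,2r$ the agent announces its payoff matrix in a fixed code. It then plays its part of a fixed PONE of the announced game, independently at each stage. (It plays $0$ if the other announcement is invalid.) If its external regret ever exceeds $\epsilon T/2$, it switches permanently to a fresh copy of Hedge. Property 1 holds by construction.

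\emph{Consistency.} Condition on the other agent's first $r$ actions. If our agent follows the protocol, it is consistent by Definition~\ref{def:protocol}. In open mode, its regret after the announcements is at most $2r\le\epsilon T/2$. By~\eqref{eq:hedge}, its final regret is at most $\epsilon T/2+1+2\zeta T\le\epsilon T$ with probability at least $1-\delta/2$.

\emph{Compatibility.} If agent 1 is a helper and agent 2 a client, both follow the protocol. For every other joint type, both enter open mode. Consider the play in which neither ever switches to Hedge. After stage $2r$, an agent's regret against a fixed action has increments in $[-1,1]$ with non-positive mean. Take a union bound over two agents and $N$ actions. With probability at least $1-\delta/2$, both regrets stay below
\[
2r+\sqrt{2T\ln(4N/\delta)}\le4\zeta T<\epsilon T/2,
\]
and then no switch occurs in the actual play. Next fix an agent and $T'\in\{\Tt,T\}$. With probability at least $1-\delta/8$, its total payoff over $T'$ stages falls short of $T'$ times its PONE payoff by at most $2r+\sqrt{(T'/2)\ln(8/\delta)}\le3\zeta T'$. The failure probabilities sum to $\delta$, so the pair is compatible at both horizons. \qed

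\section{Proofs for Section~\ref{sec:learning}}

We use two observations repeatedly.

\paragraph{From protocols to populations.}
Fix $G$, $\Theta$ and a distribution $\mu$ on helper--client pairs. Suppose that, against some randomly chosen one-sided protocol, every AI has expected regret at least $R$. Draw $w$ uniformly and independently of the protocol, and apply Lemma~\ref{lem:complete}. Neither $\D$ nor the partner's first $r$ actions depend on $w$. So the AI spells $w$ with probability at most $1/(N^r-1)\le1/\Tt$, and otherwise it faces the protocol. By averaging, every AI has regret at least $R-1/\Tt$ against some fixed population.

\paragraph{Fixing the equilibrium.}
Let $x^*$, $x$ and $y$ be distributions on the same set of actions. Suppose that $y$ is supported on the maximizers of $x^*(b)-x(b)$, and that $x$ is supported on the maximizers of $y(a)$. Then
\begin{equation}\label{eq:pin}
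x=x^*.
\end{equation}
Indeed, if $x\ne x^*$, then $x(b)<x^*(b)$ on the support of $y$. This set contains the support of $x$, so the total mass of $x$ would be less than one.

\subsection{Proof of Theorem~\ref{thm:data}}\label{apx:data}

A game with constant payoffs has regret zero, so we may assume that $\kappa<1-\epsilon$. Then $K\le nN^{2\kappa\Tt}$. Put
\[
M=\Big\lfloor\frac n{N+1}\Big\rfloor,\qquad k=\lceil\kappa\Tt\rceil+2,\qquad\beta=\frac\kappa N+1-\kappa.
\]
Since $n\le2(N+1)M\le N^3M$, we have $K\le MN^{2k}$.

\paragraph{The game.}
The helpers are $i\in\{1,\dots,M\}$. The clients are the pairs $(i,c)$ with $c\in[N]$. Under $\mu$, the values $i$ and $c$ are independent and uniform, and helper $i$ meets client $(i,c)$. Let $x^c$ be the distribution with mass $\beta$ on $c$ and mass $\kappa/N$ on each other action. A helper receives $\xi\one[a=b]$. Client $(i,c)$ receives
\[
(1-\xi)\one[a=c]+\frac\xi2\big(1+x^c(b)-\one[a=b]\big)
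\]
for playing $b$ against $a$. There are at most $N+1$ distinct matrices. By~\eqref{eq:pin}, the helper plays $x^c$ in every Nash equilibrium of a helper--client pair. The client's payoff in every such equilibrium is $\tau=(1-\xi)\beta+\xi/2$, so $|\tau-\beta|\le\xi$. A client's own action changes its payoff by at most $\xi$, so every client strategy is consistent.

\paragraph{The protocol.}
Draw a key $\omega\in[N]$, and a word $f(i,z)\in[N]^r$ for each $i$ and each $z\in[N]^{2(k+r)}$, all uniformly and independently. After the first $r$ stages, helper $i$ and client $(i',c)$ act as follows.
\begin{enumerate}
\item For $k+r$ stages, both play independent uniform actions. The transcript $z$ of these stages is the \emph{challenge}.
\item For $r$ stages, the helper plays $f(i,z)$ and the client plays $0$. Agent 1 \emph{passes} if its actions in these stages spell $f(i',z)$.
\item For two stages the helper plays $0$. The client plays $0$ and then $c$ if agent 1 passed. Otherwise it plays $1$ and then $c+\omega\bmod N$.
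\item From then on the client plays $0$. The helper plays $c$, which it can decode in both cases.
\end{enumerate}
Step 3 ends at stage $k+3r+2\le(\kappa+3\zeta)\Tt<\Tt$. By Hoeffding's inequality, with probability at least $1-\delta$ the helper plays $c$ at least $(\kappa/N-\zeta)\Tt$ times in step 1. In that case it plays $c$ in at least a fraction $\beta-4\zeta$ of the first $\Tt$ stages. The same then holds over all $T$ stages, since it plays $c$ at every stage after $\Tt$. At both horizons the client's average payoff is at least $\beta-4\zeta-\xi\ge\tau-\epsilon$. So for every $f$ and $\omega$ this is a one-sided protocol, and it is also compatible at horizon $T$.

\paragraph{The AI rarely passes.}
Fix the AI's type $i$. For $z'\in[N]^{2k}$, let $\nu(z')$ count the episodes of $\D$ with helper $i$ whose challenge begins with $z'$. This count is binomial with mean at most one, so $\E\,2^{\nu(z')}\le e$. By Jensen's inequality,
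\[
\E\max_{z'}\nu(z')\le\log_2\big(eN^{2k}\big)\le2\Tt\log_2N.
\]
Condition on $\D$ and on the play through the first $k$ stages of the AI's challenge, and let $z'$ be the transcript of those $k$ stages. The full challenge $z$ can appear in $\D$ with helper $i$ only if the client's next $r$ actions form one of at most $\nu(z')$ given words. Whatever the AI does, this has probability at most $\nu(z')N^{-r}$.

If $(i,z)$ does not appear in $\D$, then $f(i,z)$ is uniform given everything the AI sees up to the end of step 2. Using $\log_2N\le(N/2)^r$, the AI passes with probability at most
\[
N^{-r}(2\Tt\log_2N+1)\le2^{-r}(2\Tt+1)\le1/\Tt.
\]

\paragraph{The regret.}
Compare the client with a modified client that always acts as if agent 1 had failed. The two plays coincide unless the AI passes. Agent 1 passes in every episode of $\D$, so $\D$ is independent of $\omega$. Against the modified client, everything the AI sees is therefore independent of $c$, and $\Pr\{a_t=c\}=1/N$ for each $t$. Hence the true client's expected average payoff is at most $1/N+\xi+1/\Tt$, and the regret is at least $\beta-1/N-3/\Tt$.

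Passing to a population costs a further $1/\Tt$. Finally, $\beta-1/N=(1-1/N)(1-\kappa)$ and $4/\Tt\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{apx:horizon}

\subsubsection*{Part (a)}

Take a single type, which receives $1$ when it plays $0$ and receives $0$ otherwise. Then $\tau=1$. Agent 1 always plays $0$. With probability $\delta$, agent 2 always plays $1$. Otherwise it plays $1$ in the last $\lfloor\epsilon T\rfloor$ stages and $0$ before. At most $\epsilon\Tt$ of those last stages lie among the first $\Tt$, so Assumption~\ref{asm} holds. Every AI has regret $\delta+(1-\delta)\lfloor\epsilon T\rfloor/T\ge\max\{\delta,\epsilon/2\}$. \qed

\subsubsection*{Part (b)}

\paragraph{The game.}
There is one helper, and there are two equally likely clients $c\in\{1,2\}$. Let $\lambda=\alpha(1-\alpha)/4\le1/16$. Let $g(b,a)=1/2$ if $a=b=0$ or if $a,b\in\{1,2\}$, and let $g(b,a)=0$ otherwise. Row $3$ of $g$ is zero. Put $x^c(c)=3/4$ and $x^c(3-c)=1/4$. Client $c$ receives
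\[
\frac14+g(b,a)+\lambda\big(\one[a=c]-\one[a=3-c]\big)+\xi\,\one[a,b\in\{1,2\}]\big(x^c(b)-\one[a=b]\big),
\]
which lies in $[0,1]$. The helper receives $\frac\xi2\one[a\in\{1,2\}](1+\one[a=b])$.

In any Nash equilibrium the helper plays in $\{1,2\}$, since its other actions are strictly dominated. Hence so does the client. By~\eqref{eq:pin} the helper plays $x^c$, so the client's payoff in every equilibrium is $\tau=3/4+\lambda/2$.

\paragraph{The protocol.}
Let $t_0=\lceil\Tt/2\rceil\ge r$. In the \emph{script}, both agents play $0$ through stage $t_0$. At stage $t_0+1$ the helper plays $0$ and the client plays $c$. Afterwards both play $c$. Let $s$ be the first stage $t\ge r$ by which agent 1 has departed from the script, or $\Tt$ if that is earlier. After stage $s$, the client follows the lazy rule for $g$.

On the script, the client's total payoff over the first $\Tt$ stages is at least
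\[
\tfrac34\Tt-\tfrac12+\lambda(\Tt-t_0-1)-\xi\Tt\ge\tau\Tt-2,
\]
which gives compatibility.

Against any agent 1, every stage up to $s$ has the maximal $g$-payoff $1/2$, except possibly the first $r$ stages, stage $t_0+1$ and stage $s$. So $B_s-U_s\le r+2$. The client's true regret exceeds its $g$-regret by at most $2\xi T$. By Lemma~\ref{lem:lazy}, it is at most $r+2+3\zeta T+2\xi T\le6\zeta T\le\epsilon T$ with probability at least $1-\delta/2$. This gives consistency.

\paragraph{The regret.}
Let $\mathcal E$ be the event that the AI plays $0$ throughout the first $t_0$ stages. This event is independent of $c$. Given its complement, the whole play is independent of $c$, because the lazy rule for $g$ does not involve $c$. The term in $\lambda$ then has mean zero, and the client's conditional expected average payoff is at most $3/4+\xi$.

On $\mathcal E$, let $y\le1-\alpha/2$ be the fraction of all stages with $a_t\in\{1,2\}$. We have $B_T\le\frac T2\max\{y,1-y\}$ and $U_s\le\alpha T/2$. By Lemma~\ref{lem:lazy}, the client's average payoff is at most
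\begin{equation}\label{eq:three}
\frac14+\frac12\max\{\alpha,\,y,\,1-y\}+\lambda y+\frac2{\Tt}.
\end{equation}
The three entries of the maximum are controlled by
\[
\frac\alpha2+\lambda\le\frac12,\qquad
\frac y2+\lambda y\le\frac12-\frac\alpha4+\lambda\le\frac12,\qquad
\frac{1-y}2+\lambda y\le\frac12.
\]
So~\eqref{eq:three} is at most $3/4+2/\Tt$. The regret is therefore at least $\lambda/2-2/\Tt$. Passing to a population costs a further $1/\Tt$. \qed

\subsubsection*{Part (c)}

Let $W=e^{-\alpha}$, $L=\lceil4/\epsilon\rceil$ and $d=\lceil8/\epsilon^2\rceil$. Then $L+1\le6/\epsilon$, $d\le9/\epsilon^2$ and $2L+2\le r$. Define
\[
\gamma(x)=\min\Big\{1,\frac W{1-\alpha x}\Big\},\qquad
\gamma_j=\gamma\Big(\frac{j-1}L\Big)\quad(1\le j\le L),\qquad
\gamma_0=\frac1L\sum_{j=1}^L\gamma_j.
\]
The function $\gamma$ is non-decreasing on $[0,1]$ and reaches $1$ at $x=1-\psi$. Its integral over $[0,1-\psi]$ is $(W/\alpha)\ln(1/W)=W$. Comparing $\gamma_0$ with $\int_0^1\gamma=W+\psi$ gives
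\begin{equation}\label{eq:gamma}
\gamma_0\ge W+\psi-1/L\ge W+\psi-\epsilon/4.
\end{equation}

\paragraph{The game.}
Choose disjoint sets $A_0,\dots,A_L$ of $d$ non-zero actions each. There is one helper. A client is a vector of \emph{secrets} $(c_0,\dots,c_L)\in A_0\times\dots\times A_L$, and it is uniform under $\mu$. The hypotheses on $N$ and $n$ leave room for these actions and types, and there are $d^{L+1}+1\le N^r$ types in all.

The client receives $\gamma_j$ if $b=a=c_j$, for $0\le j\le L$. It receives $\xi$ if $b=c_0$ and $a\in A_0\setminus\{c_0\}$, and it receives $0$ in all other cases. The helper receives $\frac\xi2\one[a\in A_0](1+\one[a=b])$. In any Nash equilibrium the helper plays in $A_0$, so the client plays $c_0$, so the helper plays $c_0$. Thus the equilibrium is unique and $\tau=\gamma_0$.

\paragraph{The protocol.}
Stage $t\le\Tt$ belongs to \emph{phase} $\lceil tL/\Tt\rceil$. In the script, the client plays $0$ in the first $r$ stages and then plays $c_j$ in phase $j$. The helper starts with $0$ and always copies the client's previous action. Define $s$ as in part (b).

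Let $I$ be the set of $j\ge1$ such that the client has played $c_j$ by stage $s$. Let $g$ have entry $\gamma_j$ at $(c_j,c_j)$ for $j\in I$, and zeros elsewhere. After stage $s$, the client follows the lazy rule for $g$, using action $0$ as the zero row. There is one exception. An \emph{alarm} occurs once agent 1 has played some $c_j$ with $j\notin I$ in at least $\epsilon T/4$ stages. The client then switches permanently to Hedge for its true payoffs. By stage $s$, agent 1 has played each such secret at most $r+1<\epsilon T/4$ times, so an alarm can only come later.

Each phase has at least $\Tt/L-1$ stages. On the script, both agents play $c_j$ throughout phase $j$, except in the first $r+1$ stages of the episode and in the first stage of the phase. So the client's total payoff over $\Tt$ stages is at least $\gamma_0\Tt-2L-r-1\ge(\tau-\epsilon)\Tt$. This gives compatibility.

Against any agent 1, the client plays a best response for $g$ at every stage up to $s$, apart from the exceptions just listed and stage $s$ itself. So $B_s-U_s\le r+L+2\le2r$. Up to the alarm, or to the end if there is none, the client uses only rows on which $g$ equals its true payoff. Over the same stages, the true total of any fixed action exceeds its $g$-total by at most $\epsilon T/4+1+\xi T$. By Lemma~\ref{lem:lazy} and~\eqref{eq:hedge}, with probability at least $1-\delta$ the final regret is at most
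\[
2r+3\zeta T+\big(\epsilon T/4+1+\xi T\big)+2\zeta T\le\epsilon T/4+9\zeta T\le\epsilon T.
\]
This gives consistency.

\paragraph{The regret.}
Consider first a client that ignores the alarm. Let $j\in I$, and let $t>(j-1)\Tt/L$ be the first stage at which the client plays $c_j$. The AI followed the script before stage $t$, so it plays $c_j$ at most $T-t+1$ times. By the definition of $\gamma_j$,
\[
\gamma_j(T-t+1)\le\gamma_jT\Big(1-\alpha\frac{j-1}L\Big)+1\le WT+1.
\]
Hence $B_T\le WT+1$. Also $U_s\le\Tt\le WT$, since $\alpha\le1/2$. By Lemma~\ref{lem:lazy}, this client's average payoff is at most $W+2/T\le W+1/\Tt$.

In this modified play the history determines $I$, and its probability given $\D$ and the secrets does not depend on $(c_j)_{j\notin I}$. Given the history, those secrets are therefore still uniform. At most $4/\epsilon$ actions are played by the AI in $\epsilon T/4$ or more stages. Each of them is one of those secrets with probability at most $1/d$. So the alarm condition is met with probability at most $4/(\epsilon d)\le\epsilon/2$, and otherwise the modified play is the true play.

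By~\eqref{eq:gamma}, the regret is at least $\psi-3\epsilon/4-1/\Tt$. Passing to a population costs a further $1/\Tt$, and $2/\Tt\le\epsilon/4$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

Use the game of Theorem~\ref{thm:horizon}(b). Let $t_1=\lfloor T/2\rfloor$ and $q=t_1-\Tt-1$, so that $1\le K\le2^{q-3}$. Draw a uniformly random function $f:\{1,2\}^q\to\{0,1,2,3\}$, and extend the script beyond stage $\Tt$ as follows.

In stages $\Tt+1,\dots,t_1-1$, the helper plays $c$ and the client plays a uniformly random word $z\in\{1,2\}^q$. At stage $t_1$, the helper plays $f(z)$ and the client plays $c$. Afterwards both play $c$. Now let $s$ be the first stage $t\ge r$ by which agent 1 has departed from the script, or $T$ if there is none. The client follows the lazy rule for $g$ after stage $s$.

Only stage $t_1$ is added to the list of stages whose $g$-payoff may be below $1/2$. So $B_s-U_s\le r+3$, and consistency follows as before. The first $\Tt$ stages are unchanged. On the script, every later stage except $t_1$ pays the client at least $\tau-\xi$. Its total shortfall is at most $3+\xi T\le\epsilon T$, so the protocol is compatible at both horizons.

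We may draw $z$ before play starts. It appears in $\D$ with probability at most $K2^{-q}\le1/8$. If it does not appear, then $f(z)$ is uniform given everything the AI sees before stage $t_1$. So the AI stays on the script through stage $t_1$ with probability at most $3/8$. In that case the client's average payoff is at most $3/4+\lambda+\xi$.

On the complement of $\mathcal E$, the conditional expected payoff is at most $3/4+\xi$, as before. If $\mathcal E$ occurs and $s\le t_1$, then $U_s\le T/4\le\frac T2\max\{y,1-y\}$. So~\eqref{eq:three} still applies, and the payoff is at most $3/4+2/\Tt$.

Altogether the expected payoff is at most $3/4+3\lambda/8+2/\Tt$, and the regret is at least $\lambda/8-2/\Tt$. Passing to a population costs a further $1/\Tt$ and preserves compatibility at horizon $T$. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:imitate}}

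Fix $\bt$ and $h_t=(a_1,b_1,\dots,a_t,b_t)$. For $s\le t$, let
\[
x_s=\E_{\pi\sim\rho}\prod_{j\le s}\pi(a_j\mid\theta_1,h_{j-1}),\qquad
y_s(\theta)=\E_{\pi\sim\rho}\prod_{j\le s}\pi(b_j\mid\theta,h_{j-1}),
\]
where $\pi$ acts as agent 1 in the first product and as agent 2 in the second. The two agents are drawn independently, so $p_t(\bt,h_t)=\mu(\bt)\,x_t\,y_t(\theta_2)$.

Let $E_s$ be the set of episodes in which agent 1 has type $\theta_1$ and the history begins with $h_{s-1}$. Let $F_s\subseteq E_s$ be the subset in which agent 1 then plays $a_s$. These sets are nested: $E_1\supseteq F_1\supseteq E_2\supseteq\dots\supseteq F_t$. If $P$ is the law of one episode, then
\[
P(E_s)=x_{s-1}\sum_\theta\mu(\theta_1,\theta)y_{s-1}(\theta),\qquad
P(F_s)=x_s\sum_\theta\mu(\theta_1,\theta)y_{s-1}(\theta).
\]
If $P(F_t)=0$, then $p_t$ and $\hat p_t$ both vanish at $(\bt,h_t)$. Assume therefore that $P(F_t)>0$. Then $\prod_{s\le t}P(F_s\mid E_s)=x_t$.

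Extend $\D$ to an infinite i.i.d.\ sequence of episodes. Let $J_s$ be the index of the first episode in $E_s$. Let $I_s$ indicate that this episode lies in $F_s$, and let $\Gamma=\{I_1=\dots=I_t=1\}$. By the definition of the imitator,
\[
\hat p_t(\bt,h_t)=\mu(\bt)\,y_t(\theta_2)\Pr\{\Gamma,\ J_t\le K\}.
\]

We reveal $J_1,I_1,J_2,I_2,\dots$ in this order. We claim that once $J_s$ is revealed, episode $J_s$ has conditional law $P(\cdot\mid E_s)$, and the later episodes are independent of it and i.i.d.\ with law $P$. This is clear for $s=1$. For the inductive step, reveal whether episode $J_s$ lies in $F_s$ and whether it lies in $E_{s+1}$. If it lies in $E_{s+1}$, then $J_{s+1}=J_s$ and its conditional law is $P(\cdot\mid E_{s+1})$. Otherwise we scan the later episodes. Then $J_{s+1}-J_s$ is geometric with parameter $P(E_{s+1})$, and the episode found has law $P(\cdot\mid E_{s+1})$. This proves the claim.

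It follows that $J_1$, the pairs $(I_s,J_{s+1}-J_s)$ for $s<t$, and $I_t$ are mutually independent. In particular $\Pr\{\Gamma\}=x_t$. Conditioning on $\Gamma$ preserves the independence of the increments and the law of $J_1$. It raises the probability that $J_{s+1}-J_s=0$ from $P(E_{s+1}\mid E_s)$ to $P(E_{s+1}\mid F_s)$, and it does not change the law of this increment given that it is positive. Hence conditioning on $\Gamma$ makes $J_t$ stochastically smaller, and
\[
\Pr\{\Gamma,\ J_t>K\}\le x_t\Pr\{J_t>K\}=x_t\big(1-q_t(\theta_1,h_{t-1})\big)^K.
\]
Therefore
\[
0\le p_t(\bt,h_t)-\hat p_t(\bt,h_t)\le p_t(\bt,h_t)\big(1-q_t(\theta_1,h_{t-1})\big)^K.
\]
The right-hand side sums to $m_t$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Let $V_\theta(a)=\max_bG(b,a;\theta)$ and $V^*_\theta=\max_aV_\theta(a)\le1$. When the population plays with itself, let $u_t=\E\,G(b_t,a_t;\theta_2)$ and $v_t=\E\,V_{\theta_2}(a_t)$. Then $u_t\le v_t\le1$, and compatibility gives
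\begin{equation}\label{eq:avg}
\frac1{\Tt}\sum_{t=1}^{\Tt}v_t\ge\frac1{\Tt}\sum_{t=1}^{\Tt}u_t\ge\E\tau-\epsilon-\delta.
\end{equation}

\paragraph{The cost of imitation.}
Let $\hat v_t=\E\,V_{\theta_2}(a_t)$ when $\hat\pi$ plays against $\rho$. Put
\[
d_t(\bt)=\sum_{h_t}\big(p_t(\bt,h_t)-\hat p_t(\bt,h_t)\big).
\]
Since $\sum_{h_t}p_t(\bt,h_t)=\mu(\bt)$, this is the probability that the types are $\bt$ and no episode matches at stage $t$. In that case the imitator plays uniformly, so $V_{\theta_2}(a_t)$ has conditional mean at least $V^*_{\theta_2}/N$. Both parts of Lemma~\ref{lem:imitate} now give
\begin{align}
v_t-\hat v_t&\le\sum_{\bt,h_t}\big(p_t(\bt,h_t)-\hat p_t(\bt,h_t)\big)V_{\theta_2}(a_t)-\sum_{\bt}d_t(\bt)\frac{V^*_{\theta_2}}N\notag\\
&\le\Big(1-\frac1N\Big)\sum_{\bt}d_t(\bt)V^*_{\theta_2}\le\Big(1-\frac1N\Big)m_t.\label{eq:vhat}
\end{align}

\paragraph{The value of repeating.}
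Let $B=\max_b\sum_{t=1}^TG(b,a_t;\theta_2)$ when the AI follows $\pi^{\mathrm{IR}}$. Given $X=x$, play through stage $\lceil x\rceil$ has the same law as under $\hat\pi$. The action of that stage is played at least $T-\lceil x\rceil+1\ge T-x$ times. Payoffs are non-negative, so $B\ge(T-x)V_{\theta_2}(a_{\lceil x\rceil})$. Therefore
\[
\frac{\E B}T\ge\int_0^Q\frac{T-x}T\,\hat v_{\lceil x\rceil}\,\frac{dx}{\alpha(T-x)}=\frac1{\Tt}\int_0^Q\hat v_{\lceil x\rceil}\,dx.
\]
Now apply~\eqref{eq:vhat}, then $\int_Q^{\Tt}v_{\lceil x\rceil}\,dx\le\Tt-Q=\psi\Tt$, and then~\eqref{eq:avg}. This gives
\[
\frac{\E B}T\ge\E\tau-\epsilon-\delta-\psi-\Big(1-\frac1N\Big)\frac1{\Tt}\int_0^Qm_{\lceil x\rceil}\,dx.
\]
Given $\D$, $\bt$ and $X$, the AI follows a fixed strategy, so the partner's consistency applies. External regret never exceeds $T$, so the partner's expected average payoff is at least $\E B/T-\epsilon-\delta$. This proves~\eqref{eq:instance}.

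\paragraph{Bounding the missing mass.}
If $\kappa>0$, then $K\ge nN^{2\kappa\Tt}$, and~\eqref{eq:mass} gives $m_{\lceil x\rceil}\le N^{2(x-\kappa\Tt)}/e$. The integral of this bound over $x\le\kappa\Tt$ is $1/(2e\ln N)<1$. For larger $x$ we use $m_t\le1$. Thus, for every $\kappa\in[0,1]$ and $0\le Q'\le\Tt$,
\begin{equation}\label{eq:int}
\int_0^{Q'}m_{\lceil x\rceil}\,dx\le(Q'-\kappa\Tt)_++1.
\end{equation}
Taking $Q'=Q$ gives the first entry of the minimum in~\eqref{eq:upper}. The second entry follows from
\[
\Big(1-\frac1N\Big)\sum_{t=1}^{\Tt}m_t\le\frac{1-N^{-1}}{1-N^{-2}}\cdot\frac{nN^{2(\Tt-1)}}{eK}\le\frac{nN^{2(\Tt-1)}}{eK}.
\]

\paragraph{The imitator alone.}
By Lemma~\ref{lem:imitate}, the partner's expected payoff at stage $t$ against $\hat\pi$ is at least $u_t-m_t$. Discard the stages after $\Tt$, and use~\eqref{eq:avg} and~\eqref{eq:int} with $Q'=\Tt$. This gives
\[
\R(\hat\pi)\le\E\tau-\alpha(\E\tau-\epsilon-\delta)+\alpha\big(1-\kappa+1/\Tt\big),
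\]
which is at most the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor}}

Under~\eqref{eq:regime} we have $3/\Tt\le\epsilon$. Part (a) follows from Theorem~\ref{thm:data}, from~\eqref{eq:upper}, and from $0\le\psi\le\alpha/2$.

For part (b), the upper bound follows from~\eqref{eq:upper} and the identity $\psi+(1-\psi-\kappa)_+=\max\{\psi,1-\kappa\}$. The lower bound follows from Theorems~\ref{thm:data} and~\ref{thm:horizon}(c), since $1/N\le\epsilon$.

For the upper bound in part (c), use $\pi^{\mathrm{IR}}$ if $\alpha\le1/2$, in which case $\psi\le\alpha(1-\alpha)$. Use $\hat\pi$ if $\alpha>1/2$, in which case $1-\alpha\le2\alpha(1-\alpha)$. For the lower bound, Theorem~\ref{thm:horizon}(a) gives $\delta\le\R^*$ and $\epsilon\le2\R^*$. Theorem~\ref{thm:data} then gives $1-\kappa\le\frac43(\R^*+\epsilon)\le4\R^*$, and Theorem~\ref{thm:horizon}(b) gives $\alpha(1-\alpha)\le8(\R^*+\epsilon)\le24\R^*$. Adding these four inequalities yields $\Delta\le31\R^*$. \qed

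\end{document}
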